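\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\spn}{sp}

\title{A Short Proof for Batch Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent can learn to imitate a deterministic expert from logged data alone, by rewarding the demonstrated state-action pairs and running a batch reinforcement learning algorithm. \citet{smith2023} bounded the sample complexity of this method in finite Markov decision processes. We give a short, self-contained proof of their theorem. One bounded solution of the Poisson equation shows that the demonstrations cover the expert's behaviour, that the exploratory data cover the environment, and that an agent which earns the constructed reward is close to the expert. The only concentration result we import is Hoeffding's inequality for independent variables. The argument also gives smaller bounds: the number of demonstrations falls from order $St^3/\epsilon^2$ to order $St^2/\epsilon$, for $S$ states, expert mixing time $t$ and error $\epsilon$.
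\end{abstract}

\section{Introduction}

In many sequential decision problems, good behaviour is easier to demonstrate than to specify, and trial and error is too costly to allow. Batch imitation learning is meant for such problems. The learner receives a record of an expert and a larger record of an exploratory policy. It sees no rewards and cannot act in the environment.

\citet{smith2023} study a particularly simple method, Imitation Learning by Batch Reinforcement Learning (ILBRL). It assigns reward one to the state-action pairs in the expert's record and zero to all others, then hands the problem to a batch reinforcement learning (RL) algorithm. Their main theorem says that polynomially many samples bring the imitator within $\epsilon$ of the expert in total variation.

The proof is much more involved than the method, and a good part of it lies in two lemmas of \citet{ciosek2022}. One rests on convergence of the expert's entire empirical distribution, obtained from the coupling and pseudo-spectral-gap theory of \citet{paulin2015}. The other rests on an analysis of the stretches of a long trajectory during which the imitator agrees with the expert. To these are added a thinning argument for the exploratory data, a bound on discounted regret, and a conversion of that bound to average reward.

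\paragraph{Contributions}
We prove the theorem in full with less machinery. Both imported lemmas and the thinning argument are replaced by two short consequences of the Poisson equation. Averaging the equation under the imitator's stationary distribution bounds the total variation distance. Reading it as a drift inequality bounds the number of visits to a set, which takes care of both datasets. We also pass directly from the learned action values to average reward, so the imitator's discounted regret is never needed.

The resulting sample sizes are smaller than the original ones, and the original spectral assumption becomes optional. The individual techniques are standard and are credited in Section~\ref{sec:prior}. What we add is the observation that so few of them suffice.

\section{Preliminaries}

This section fixes the setting and notation.

\paragraph{Markov Decision Processes}
A Markov decision process (MDP) has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, of sizes $S$ and $A$, and transition probabilities $P(s'\mid s,a)$. For a function $v$ of the state, let $(Pv)(s,a)=\sum_{s'}P(s'\mid s,a)v(s')$. We also regard $v$ as a function of $(s,a)$ that ignores $a$. The mean of a function $f$ under a distribution $\rho$ is written $\rho(f)$.

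A stationary policy $\sigma$ induces a Markov chain on states, with matrix $P_\sigma$, and a chain on state-action pairs, with matrix $K_\sigma((s,a),(s',a'))=P(s'\mid s,a)\sigma(a'\mid s')$. We call $\sigma$ \emph{ergodic} if $P_\sigma$ is irreducible and aperiodic. Its stationary distribution $\rho_\sigma$ on pairs satisfies
\begin{equation}\label{eq:stat}
\rho_\sigma(Pv)=\rho_\sigma(v)\qquad\text{for every } v:\mathcal S\to\mathbb R,
\end{equation}
and its average reward under $r:\mathcal S\times\mathcal A\to[0,1]$ is $\rho_\sigma(r)$.

For a discount factor $\gamma\in(0,1)$, let $H=1/(1-\gamma)$. The optimal discounted values for $r$ lie in $[0,H]$, dominate the values of every policy, and satisfy the Bellman equations $Q^*=r+\gamma PV^*$ and $V^*(s)=\max_aQ^*(s,a)$ \citep{puterman1994}.

\paragraph{Imitation Learning}
The dataset $D_E$ is a trajectory of a deterministic ergodic expert $\pi_E$. The dataset $D_X$ is an independent trajectory of an ergodic exploratory policy $\pi_X$, whose stationary distribution gives every pair probability at least $p_{\min}>0$. Initial states are arbitrary, and $|D_E|$ and $|D_X|$ count transitions. The subscripts $E$ and $X$ abbreviate $\pi_E$ and $\pi_X$. The \emph{regret} of a policy $\pi$ for the unknown true reward $r$ is $\rho_E(r)-\rho_\pi(r)$.

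\paragraph{Total Variation Distance}
We use $\|\rho-\rho'\|_{TV}=\sup_{0\le f\le1}|\rho(f)-\rho'(f)|$. A bound on $\|\rho_E-\rho_\pi\|_{TV}$ is therefore a bound on the regret for every reward. With $\spn(g)=\max g-\min g$, rescaling gives $|\rho(g)-\rho'(g)|\le\spn(g)\|\rho-\rho'\|_{TV}$. The \emph{mixing time} $t_\sigma$ is the least $t\ge1$ for which every row of $P_\sigma^t$ is within $1/4$ of stationarity in total variation. Throughout,
\[
L_\sigma:=1+2t_\sigma .
\]

\section{Imitation Learning by Batch RL}\label{sec:algo}

ILBRL defines the \emph{intrinsic reward} $\hat r(s,a)=\mathbf 1\{(s,a)\text{ occurs in }D_E\}$ and optimises it offline. From now on, $Q^*$ and $V^*$ refer to $\hat r$. As in \citet{smith2023}, the optimiser is the phased Q-learning algorithm of \citet{kearns1998}, with $\ell$ phases and $m$ samples per pair in each phase.

\begin{enumerate}
\item For each pair $(s,a)$, take the states that follow its first $m\ell$ occurrences in $D_X$, and split them in order into $\ell$ batches of size $m$. Let $\hat P_i(\cdot\mid s,a)$ be the empirical distribution of batch $i$. If some pair occurs too rarely, the run counts as a failure.
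\item From any fixed $\hat Q_0$ with values in $[0,H]$, compute $\hat Q_i=\hat r+\gamma\hat P_i\hat V_{i-1}$ for $i=1,\dots,\ell$, where $\hat V_i(s)=\max_a\hat Q_i(s,a)$.
\item Return a deterministic policy $\pi$ that is greedy for $\hat Q_\ell$.
\end{enumerate}

The original guarantee involves two spectral quantities. Let $\pi^*$ be a deterministic policy that is optimal for the average intrinsic reward. Suppose that $P_{\pi^*}$ has distinct eigenvalues, with $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_S|$, and let $\Sigma$ be a matrix of corresponding right eigenvectors. Put
\[
\lambda=|\lambda_2|,\qquad \beta=\|\Sigma\|_2\|\Sigma^{-1}\|_2\|\mathbf r\|_2,\qquad\text{where }\mathbf r(s)=\hat r(s,\pi^*(s)).
\]
Theorem~1 of \citet{smith2023} states that regret and total variation distance are below $\epsilon$ with probability at least $1-\delta$, given
\begin{equation}\label{eq:oldE}
\max\{32S,\;72\log(4/\delta)\}\,\frac{t_E(1+4t_E)^2}{\epsilon^2}
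\end{equation}
expert transitions and
\begin{equation}\label{eq:oldX}
\mathcal O\!\left(\frac{t_X}{p_{\min}}\log\Big(\frac1{p_{\min}}\Big)\log^2\Big(\frac{SA}{\delta}\Big)\log\Big(\frac{t_E\beta}{\epsilon(1-\lambda)}\Big)\frac{t_E^8\beta^6}{\epsilon^8(1-\lambda)^6}\right)
\end{equation}
exploratory transitions. This is the statement we will prove. As usual, logarithms inside $\mathcal O(\cdot)$ are taken to be at least one.

\section{Prior Work}\label{sec:prior}

\paragraph{Support Matching}
The indicator reward goes back to \citet{wang2019}. \citet{ciosek2022} analysed it with an exact RL solver, and \citet{smith2023} extended that analysis to batch data. These two papers are the closest to ours, and we know of no other proof of the batch theorem. For deterministic experts in episodic problems, a demonstration complexity proportional to $S/\epsilon$ is due to \citet{rajaraman2020}.

\paragraph{The Poisson Equation}
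Lemma~\ref{lem:poisson} is a standard estimate, and a version of its summability bound is Lemma~3 of \citet{ciosek2022}. The identity behind Lemma~\ref{lem:tv} is the performance difference formula of Markov chain perturbation theory \citep{schweitzer1968,cao2007}. \citet{zhang2021} give a similar total variation bound with a different constant. In finite-horizon imitation, \citet{ross2011} charge each disagreement to the expert's cost-to-go in the same way.

\paragraph{Sampling from a Trajectory}
\citet{glynn2002} used the Poisson equation to prove concentration for Markov chains. Lemma~\ref{lem:visits} is a multiplicative variant of that idea, and gives a lower tail of the kind found in \citet{chung2012}. \citet{skorski2020} related the mass of the unvisited states to hitting times of sets. Our union bound over such sets is the usual Occam argument \citep{blumer1987}. Extracting independent transitions by the strong Markov property is classical; see \citet{lee2026} for a recent use. \citet{li2020} showed for Q-learning that the mixing time of the data can enter the sample complexity additively, as it does here.

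\paragraph{Discounting and Average Reward}
Applying Hoeffding's inequality only to $V^*$ is a familiar device \citep{azar2013,agarwal2020}, as is the one-step estimate for a greedy policy \citep{singh1994}. The diagonalisation in Lemma~\ref{lem:value} is the idea of \citet{kakade2001}, on which the original proof also relies. Reductions to discounting through mixing times or spans appear in \citet{jin2021}, \citet{wang2022} and \citet{zurek2023}.

\section{Theory of ILBRL}

We first treat the batch learner and then connect its output to the expert. All proofs are in the appendix, and none of them assumes a result from Section~\ref{sec:prior}.

\subsection{Phased Q-Learning and Its Samples}

We only need to analyse phased Q-learning when almost the largest possible return is available from every state. In that case it finds a policy with average reward close to one.

\begin{lemma}\label{lem:q}
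Fix $\hat r$, $\eta>0$ and $\delta\in(0,1)$. Suppose that $V^*\ge(1-2\eta)H$ at every state, and that each batch for each pair $(s,a)$ consists of $m$ independent draws from $P(\cdot\mid s,a)$. If
\begin{equation}\label{eq:params}
H\gamma^\ell\le\eta\qquad\text{and}\qquad m\ge2H^4\log(8SA\ell/\delta),
\end{equation}
then $\rho_\pi(\hat r)>1-6\eta$ with probability at least $1-\delta/4$.
\end{lemma}

To fill the batches, the exploratory trajectory must visit every pair often enough. Our tool for this, and for every other use of mixing, is the Poisson equation.

\begin{lemma}\label{lem:poisson}
Let $\sigma$ be ergodic and let $f:\mathcal S\times\mathcal A\to[0,1]$. Then $\sum_{k\ge0}\|K_\sigma^kf-\rho_\sigma(f)\|_\infty\le L_\sigma$, and there is a function $q$ on pairs with
\begin{equation}\label{eq:poisson}
q-K_\sigma q=f-\rho_\sigma(f),\qquad \spn(q)\le L_\sigma .
\end{equation}
\end{lemma}

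Taking $f$ to be an indicator turns \eqref{eq:poisson} into a tail bound.

\begin{lemma}\label{lem:visits}
Let $\sigma$ be ergodic and let $M$ be a set of pairs with $\rho_\sigma(M)=p$. From any start, the number $N_n$ of visits to $M$ in the first $n$ steps of $\sigma$ satisfies, for every $k\ge0$,
\[
\Pr(N_n\le k)\le2\exp\Big(\frac{k-np/2}{L_\sigma}\Big).
\]
\end{lemma}

We will use $k=m\ell$ for the exploratory data. For the expert data we will use $k=0$, since it is enough that the expert misses no set of large mass.

\subsection{Bounding the Distance Between Expert and Imitator}

The hypothesis of Lemma~\ref{lem:q} calls for a lower bound on $V^*$. Define
\[
B:=\min\Big\{L_E,\ \frac{\beta}{1-\lambda}\Big\},
\]
with $B:=L_E$ if the spectral condition of Section~\ref{sec:algo} fails.

\begin{lemma}\label{lem:value}
At every state, $V^*\ge H\rho_E(\hat r)-B$.
\end{lemma}

The conclusion of Lemma~\ref{lem:q} concerns intrinsic reward. A second use of \eqref{eq:poisson} converts it into closeness to the expert.

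\begin{lemma}\label{lem:tv}
Every stationary policy $\pi$ satisfies $\|\rho_E-\rho_\pi\|_{TV}\le L_E\,(1-\rho_\pi(\hat r))$.
\end{lemma}

Together, these lemmas give the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:det}--\ref{as:cover} of the appendix hold. Let $\epsilon,\delta\in(0,1)$ and $\eta=\epsilon/(6L_E)$. Run ILBRL with any $H\ge B/\eta$ and any $\ell,m$ satisfying \eqref{eq:params}. If
\begin{equation}\label{eq:new}
|D_E|\ge\frac{12L_E^2}{\epsilon}\Big(S+\log\frac4\delta\Big),\qquad
|D_X|\ge\frac2{p_{\min}}\Big(m\ell+L_X\log\frac{8SA}\delta\Big),
\end{equation}
then, with probability at least $1-\delta$, we have $\|\rho_E-\rho_\pi\|_{TV}<\epsilon$, and the regret is less than $\epsilon$ for every reward with values in $[0,1]$.

One may take $H=6L_EB/\epsilon$ and $m\ell=\mathcal O\big(H^5\log(H)\log(SAH/\delta)\big)$. In particular, under Assumption~\ref{as:spec}, the sample sizes \eqref{eq:oldE} and \eqref{eq:oldX} suffice.
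\end{theorem}

The theorem covers the values of $\gamma$, $\ell$ and $m$ chosen by \citet{smith2023}, as we check in the appendix. As in their result, the parameters and the required $|D_X|$ can depend on $D_E$ through $\beta$ and $\lambda$. The choice $H=6L_E^2/\epsilon$ is always admissible and avoids this dependence.

\begin{remark}
Lemma~\ref{lem:q} does not require different batches to be independent, so one batch per pair may be reused in every phase. Its union bound then runs over only $SA$ events, and $m=\lceil2H^4\log(8SA/\delta)\rceil$ visits to each pair suffice. With $H=6L_E^2/\epsilon$, this variant needs
\[
\mathcal O\Big(\frac{t_E^8/\epsilon^4+t_X}{p_{\min}}\log\frac{SA}{\delta}\Big)
\]
exploratory transitions. This is within \eqref{eq:oldX} and uses no spectral argument.
\end{remark}

\section{Conclusions}

The guarantee for ILBRL follows from the Poisson equation, the Bellman equations and Hoeffding's inequality. The proof becomes shorter because it estimates only what the algorithm uses: the support of the demonstrations, the number of exploratory visits, and the imitator's average intrinsic reward. We have not optimised the exploratory bound, and finding its best dependence on $t_E$ and $\epsilon$ would be a natural next step.

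\appendix
\section{Proofs}

The assumptions are those of \citet{smith2023}.

\begin{assumption}\label{as:det}
Both $\pi_E$ and the output $\pi$ are deterministic.
\end{assumption}
\begin{assumption}\label{as:erg}
The policies $\pi_E$, $\pi_X$ and $\pi$ are ergodic.
\end{assumption}
\begin{assumption}\label{as:cover}
Every pair has $\rho_X(s,a)\ge p_{\min}>0$.
\end{assumption}
\begin{assumption}\label{as:spec}
The matrix $P_{\pi^*}$ satisfies the spectral condition of Section~\ref{sec:algo}.
\end{assumption}

Ergodicity of $\pi$ serves only to make $\rho_\pi$ unique. Without it, the proofs apply to every stationary distribution of $\pi$.

We use the inequality of \citet{hoeffding1963} in the following form. The mean of $m$ i.i.d.\ variables with values in an interval of length $b$ differs from its expectation by more than $u$ with probability at most $2\exp(-2mu^2/b^2)$.

\subsection{Phased Q-Learning and Its Samples}

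\subsubsection{Proof of Lemma~\ref{lem:q}}

The values of $V^*$ lie in an interval of length $2\eta H$. By Hoeffding's inequality and a union bound over pairs and phases,
\[
\|(\hat P_i-P)V^*\|_\infty\le\eta/H\qquad\text{for } i=1,\dots,\ell,
\]
except with probability at most $2SA\ell\exp(-m/(2H^4))\le\delta/4$. Assume that these bounds hold, and let $e_i=\|\hat Q_i-Q^*\|_\infty$. We have $\|\hat V_i-V^*\|_\infty\le e_i$ and
\[
\hat Q_i-Q^*=\gamma\hat P_i(\hat V_{i-1}-V^*)+\gamma(\hat P_i-P)V^*.
\]
Hence $e_i\le\gamma e_{i-1}+\gamma\eta/H$. As $e_0\le H$, it follows that $e_\ell\le\gamma^\ell H+\gamma\eta<2\eta$.

Since $\pi$ is greedy, $Q^*(s,\pi(s))\ge\hat V_\ell(s)-e_\ell>V^*(s)-4\eta$ at every state. Average this under $\rho_\pi$. By the Bellman equation and \eqref{eq:stat}, the left side averages to $\rho_\pi(\hat r)+\gamma\rho_\pi(V^*)$. Therefore $\rho_\pi(\hat r)>(1-\gamma)\rho_\pi(V^*)-4\eta\ge1-6\eta$. \qed

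\subsubsection{Proof of Lemma~\ref{lem:poisson}}

Write $K,\rho,t,L$ for $K_\sigma,\rho_\sigma,t_\sigma,L_\sigma$. Averaging never increases the span of a function. Any two rows of $P_\sigma^t$ are within $1/2$ in total variation, so $\spn(P_\sigma^tv)\le\spn(v)/2$ for every $v$. For $j\ge0$ we have $K^{j+1}f=PP_\sigma^jf_\sigma$, where $f_\sigma(s)=\sum_a\sigma(a\mid s)f(s,a)\in[0,1]$. Thus
\[
\sum_{k\ge0}\spn(K^kf)\le1+\sum_{j\ge0}2^{-\lfloor j/t\rfloor}=1+2t=L.
\]
The number $\rho(f)=\rho(K^kf)$ lies between the extreme values of $K^kf$, so $\|K^kf-\rho(f)\|_\infty\le\spn(K^kf)$. This proves the first claim. The series $q=\sum_{k\ge0}(K^kf-\rho(f))$ therefore converges and has span at most $L$, and $q-Kq$ telescopes to $f-\rho(f)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:visits}}

Keep the same abbreviations. Take $q$ from Lemma~\ref{lem:poisson} with $f=\mathbf 1_M$, and put $w=L+\max q-q$. Then $L\le w\le2L$, and \eqref{eq:poisson} gives
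\[
Kw=w+f-p\le w\Big(1+\frac fL-\frac p{2L}\Big)\le w\exp\Big(\frac{f-p/2}L\Big).
\]
Let $Z_0,Z_1,\dots$ be the pairs visited, so that $N_n=\sum_{j<n}f(Z_j)$. The display says that $w(Z_n)\exp((np/2-N_n)/L)$ is a supermartingale. It starts at no more than $2L$, and $w\ge L$, so $\mathbb E\exp((np/2-N_n)/L)\le2$. Markov's inequality completes the proof. \qed

\subsection{Bounding the Distance Between Expert and Imitator}

\subsubsection{Proof of Lemma~\ref{lem:value}}

For any deterministic policy $\sigma$, with $\hat r_\sigma(s)=\hat r(s,\sigma(s))$, and any number $\mu$,
\[
V^*\ge\sum_{k\ge0}\gamma^kP_\sigma^k\hat r_\sigma\ge H\mu-\sum_{k\ge0}\|P_\sigma^k\hat r_\sigma-\mu\|_\infty .
\]
First take $\sigma=\pi_E$ and $\mu=\rho_E(\hat r)$. Since $(P_\sigma^k\hat r_\sigma)(s)=(K_\sigma^k\hat r)(s,\sigma(s))$, Lemma~\ref{lem:poisson} bounds the last sum by $L_E$.

Under Assumption~\ref{as:spec}, we may also take $\sigma=\pi^*$ and let $\mu$ be its average intrinsic reward, which is at least $\rho_E(\hat r)$ by optimality. Now $P_\sigma^k\hat r_\sigma-\mu=\Sigma\operatorname{diag}(0,\lambda_2^k,\dots,\lambda_S^k)\Sigma^{-1}\mathbf r$ has Euclidean norm at most $\beta\lambda^k$, so the last sum is at most $\beta/(1-\lambda)$. \qed

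\subsubsection{Proof of Lemma~\ref{lem:tv}}

Given $f$ with values in $[0,1]$, take $q$ from Lemma~\ref{lem:poisson} for the expert, and put $v(s)=q(s,\pi_E(s))$. Then $K_Eq=Pv$. Averaging \eqref{eq:poisson} under $\rho_\pi$ and using \eqref{eq:stat},
\[
\rho_\pi(f)-\rho_E(f)=\rho_\pi(q-Pv)=\rho_\pi(q-v).
\]
If $\hat r(s,a)=1$, then $a=\pi_E(s)$, and so $q(s,a)=v(s)$. At every other pair, $|q(s,a)-v(s)|\le\spn(q)\le L_E$. Hence $|q-v|\le L_E(1-\hat r)$, and the claim follows on taking the supremum over $f$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Expert data.}
Let $U$ be a fixed set of states with $\rho_E(U\times\mathcal A)>\eta$. By Lemma~\ref{lem:visits} with $k=0$, and by \eqref{eq:new}, the expert's trajectory avoids $U$ with probability at most
\[
2\exp\big(-|D_E|\eta/(2L_E)\big)\le e^{-S}\delta/2.
\]
There are at most $2^S$ such sets, so with probability at least $1-\delta/2$ it avoids none of them. The set of unvisited states then has mass at most $\eta$. As the expert is deterministic, this means that $\rho_E(\hat r)\ge1-\eta$. Condition on any such $D_E$. This fixes $\hat r$, $V^*$ and the parameters, and leaves the law of the exploratory trajectory unchanged. Since $B\le\eta H$, Lemma~\ref{lem:value} gives $V^*\ge(1-2\eta)H$.

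\paragraph{Exploratory data.}
Regard $D_X$ as the beginning of an infinite trajectory of $\pi_X$, which almost surely visits every pair infinitely often. By the strong Markov property, the states that follow the successive visits to a pair $(s,a)$ are independent draws from $P(\cdot\mid s,a)$. Lemma~\ref{lem:q} therefore applies to batches formed from the infinite trajectory, and gives $\rho_\pi(\hat r)>1-6\eta$ except with probability $\delta/4$. By Lemma~\ref{lem:visits} with $k=m\ell$, and by \eqref{eq:new}, a given pair occurs at most $m\ell$ times in $D_X$ with probability at most $\delta/(4SA)$. So, except with a further probability $\delta/4$, these batches lie within $D_X$ and are the ones the algorithm uses.

\paragraph{Conclusion.}
The three failure probabilities sum to at most $\delta$. When none of the failures occurs, Lemma~\ref{lem:tv} gives $\|\rho_E-\rho_\pi\|_{TV}<6\eta L_E=\epsilon$, which also bounds the regret.

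\paragraph{Sample sizes.}
Since $12(S+\log(4/\delta))\le24\max\{S,\log(4/\delta)\}$ and $L_E\le1+4t_E$, the expert requirement in \eqref{eq:new} is at most \eqref{eq:oldE}.

Under Assumption~\ref{as:spec} we have $\beta\ge1$. Indeed, $\|\Sigma\|_2\|\Sigma^{-1}\|_2\ge1$, and the zero-one vector $\mathbf r$ is nonzero because $\pi^*$ earns at least $\rho_E(\hat r)>0$. So $B\ge1$ in all cases, and $H=B/\eta$ satisfies $1/H\le\eta$. Then $\ell=\lceil2H\log H\rceil$ and $m=\lceil2H^4\log(8SA\ell/\delta)\rceil$ satisfy \eqref{eq:params}, and $m\ell$ has the stated order.

Finally, under Assumption~\ref{as:spec}, let $G=t_E\beta/(\epsilon(1-\lambda))\ge1$. Then $H\le18G$, so $m\ell=\mathcal O(G^6\log(SA/\delta))$. The exploratory requirement in \eqref{eq:new} is thus $\mathcal O(t_XG^6\log(SA/\delta)/p_{\min})$. This is within \eqref{eq:oldX}, whose last factor is at least $G^6$. \qed

\begin{remark}
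With $\alpha=4(1+4t_E)/\epsilon$, \citet{smith2023} choose $H=(2\alpha\beta-\lambda)/(1-\lambda)$, $H\gamma^\ell=1/(4\alpha)$ and $m\ge8\gamma^2\alpha^2H^4\log(8SA\ell/\delta)$. Since $\beta\ge1$ and $2\alpha-1\ge1/\eta$, these values give $H\ge(2\alpha-1)\beta/(1-\lambda)\ge B/\eta$. They also satisfy \eqref{eq:params}, because $1/(4\alpha)\le\eta$ and $\gamma\alpha\ge1$. Theorem~\ref{thm:main} therefore applies to their choice as well.
\end{remark}

\end{document}
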